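\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\T}{\widehat{T}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}

\begin{document}
\title{A short proof of the power bound\\ for black-box tests of algorithmic stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and Barber bounded the power of every assumption-free test that tries to certify the stability of an algorithm by running it. Their proof builds two unstable variants of the algorithm, one for responses and one for features, each using a symmetrized maximum of leave-one-out fits. We prove the same theorem with one variant, which outputs a large constant whenever a particular number occurs in an input of size $n$. The proof consists of two inequalities and needs no lemmas. It also gives their results for other notions of stability and for constrained models, the latter under a weaker hypothesis. Finally, we show that the bound is attained for all values of its parameters.
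\end{abstract}

\section{Introduction}

A regression algorithm $\A$ turns a training set into a prediction rule:
\[
	\big((X_1,Y_1),\dots,(X_n,Y_n)\big)\in(\R^d\times\R)^n
	\quad\stackrel{\A}{\longmapsto}\quad \muh_n:\R^d\to\R .
\]
It is called \emph{stable} if deleting one training point rarely moves its predictions by much. Stability yields generalization bounds \citep{BE02} and coverage guarantees for the jackknife \citep{BCRT21}, so one would like to certify it even for algorithms that can be run but not analyzed.

\citet{KB23} showed that this takes a great deal of data. By their main theorem, when the available sample has size about $n$ and the tolerated probability of instability is small, a valid test has power barely above its level, however often it calls $\A$.

Our purpose is to give a simpler proof of that theorem, with the same hypotheses and the same bound. We keep Kim and Barber's strategy of hiding instability behind a data value that the test never tries. The simplification lies in how the instability is produced. Their modified algorithms compute what $\A$ would predict after each possible deletion, and then exceed all of these predictions. Ours outputs a constant $M$. The prediction from $n-1$ points is a finite random variable that does not depend on $M$, so it is unlikely to be near $M$ once $M$ is large.

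\section{Background and framework}

We work in the setting of \citet{KB23}. An \emph{algorithm} assigns a function $\A[\D;\xi]:\R^d\to\R$ to each finite sequence $\D$ of points in $\R^d\times\R$ and each seed $\xi\in[0,1]$. It must be \emph{measurable}, meaning that $(\D,\xi,x)\mapsto\A[\D;\xi](x)$ is measurable. It must also be \emph{symmetric}: for each $\D$ and each reordering $\D_\sigma$ of $\D$, there is a coupling of uniform seeds $\xi,\xi'$ under which $\A[\D;\xi]=\A[\D_\sigma;\xi']$.

Throughout, we fix $\eps\geq0$, $\delta\in[0,1)$, $\alpha\in(0,1)$, and integers $n\geq2$ and $N_\ell,N_u\geq0$.

\subsection{Algorithmic stability}

Given i.i.d.\ points $(X_i,Y_i)$ from a distribution $P$ on $\R^d\times\R$, form the sample
\begin{equation}\label{eq:S}
	S=\big((X_1,Y_1),\dots,(X_n,Y_n),X_{n+1}\big).
\end{equation}
Let $\xi$ be an independent uniform seed, and write $\muh_m=\A[(X_1,Y_1),\dots,(X_m,Y_m);\xi]$.

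\begin{definition}\label{def:stable}
The triple $(\A,P,n)$ is \emph{$(\eps,\delta)$-stable} if
\[
	\delta^*_\eps(\A,P):=\PP{|\muh_n(X_{n+1})-\muh_{n-1}(X_{n+1})|>\eps}\leq\delta .
\]
\end{definition}

\subsection{Hypothesis testing framework}

A test receives a labeled dataset $\D_\ell$ of $N_\ell$ draws from $P$ and an unlabeled dataset $\D_u$ of $N_u$ draws from the marginal $P_X$, all independent. It outputs $\T\in\{0,1\}$, where $1$ declares stability. Write $\pi(\A,P)=\mathbb{P}\{\T=1\}$ when the algorithm is $\A$ and the data come from $P$. The test has \emph{assumption-free validity} at level $\alpha$ if
\begin{equation}\label{eq:valid}
	\pi(\A,P)\leq\alpha\quad\text{whenever $(\A,P,n)$ is not $(\eps,\delta)$-stable.}
\end{equation}
For a stable triple, $\pi(\A,P)$ is the \emph{power}.

\subsection{Black-box tests}

\begin{definition}\label{def:bb}
A \emph{black-box test} uses i.i.d.\ uniform variables $\zeta,\zeta^{(1)},\zeta^{(2)},\dots$, independent of the data, and runs through stages $r=1,2,\dots$.
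\begin{enumerate}
\item At stage $r$ it forms a \emph{query} $(\D_\ell^{(r)},\D_u^{(r)},\xi^{(r)})$, made up of finite nonempty labeled and unlabeled datasets and a seed. The query is a measurable function of the data, of $\zeta^{(1)},\dots,\zeta^{(r)}$, and of the earlier queries and answers.
\item The \emph{answer} is the list of values of $\A[\D_\ell^{(r)};\xi^{(r)}]$ at the points of $\D_u^{(r)}$.
\item The output $\T$ is a measurable function of the data, of $\zeta,\zeta^{(1)},\zeta^{(2)},\dots$, and of the whole infinite sequence of queries and answers.
\end{enumerate}
The functions in items 1 and 3 are the same for all $\A$ and $P$.
\end{definition}

\subsubsection{Earlier hardness results}

Impossibility proofs that contaminate a distribution with a rare value go back at least to \citet{BS56}. \citet{KB23} used this idea for black-box tests by changing the algorithm along with the distribution. We take three things from them: the choice by countability of a value that is never queried, the contamination by that value, and the idea of changing the algorithm only on training sets of size exactly $n$.

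\citet{LB24b} extended the theory to finite data spaces and computational budgets, for tests that stop after finitely many stages. Their proof builds on Kim and Barber's constructions and again treats responses and features separately. \citet{LB24a} proved a parallel bound for tests of an algorithm's risk. As we recall it, their modified algorithm returns a fixed model of high risk when it sees the rare point, and this is the closest precedent for our constant output. No single model is unstable in itself, which is why we let the constant grow.

\section{Limits of black-box testing}

\subsection{The bound on power}

The amount of data is measured by
\[
	\kappa=\min\left\{\frac{N_\ell}{n},\ \frac{N_\ell+N_u}{n+1}\right\}.
\]

\begin{theorem}[{\citealp[Theorem 2]{KB23}}]\label{thm:main}
Suppose a black-box test satisfies~\eqref{eq:valid}. If $(\A,P,n)$ is $(\eps,\delta)$-stable and $\delta^*_\eps=\delta^*_\eps(\A,P)$, then
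\begin{equation}\label{eq:main}
	\pi(\A,P)\leq\left\{\alpha\left(\frac{1-\delta^*_\eps}{1-\delta}\right)^{\kappa}\right\}\wedge1 .
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. The idea is that $\kappa=N/k$, where some column of the data has $k$ entries in the sample $S$ and $N$ entries in the test's data. Keep each entry of that column with probability $p$, and otherwise overwrite it with a number that makes the algorithm output $M$. As $M\to\infty$, the chance of two close predictions falls to at most $p^k$ times its old value. The chance of declaring stability stays at least $p^N$ times its old value. Validity then gives~\eqref{eq:main}.

\subsubsection{Comparison with the original proof}

Kim and Barber prove one bound for each of the two ratios in $\kappa$. For each they find an unobserved value, $y_*$ or $x_*$, define a modified algorithm, and compute its instability probability exactly. On seeing that value, both modified algorithms switch to the auxiliary algorithm
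\begin{equation}\label{eq:old}
	\A_1[\D;\xi](x)=1+\eps+\max_{\sigma}\A[(\D_\sigma)_{-n};\xi](x),
\end{equation}
where $\sigma$ ranges over all orderings of $\D$ and the subscript $-n$ deletes the last point.

Our proof has no auxiliary algorithm, no leave-one-out refitting and no symmetrization. One modified algorithm serves both ratios. A union bound replaces the two exact computations, and we do not need the hidden value to have probability zero under $P$.

The constant also avoids a small gap. Since~\eqref{eq:old} depends on the seed, using it at the single test point $x_*$ can break symmetry, and validity is only assumed for symmetric algorithms.\footnote{Take $n=2$. Let $\A$ return the constant $\xi$ on one training point. On two points, let it return the constant $y_1$ if $\xi\leq1/2$ and $y_2$ otherwise, and on other sizes let it return $0$. This is symmetric, with $\xi'=1-\xi$ for the swap. Now take two points with $y_1\neq y_2$ and features different from $x_*$. The modified fit equals $1+\eps+\xi$ at $x_*$, which forces $\xi'=\xi$. The fits for the two orderings then differ at every other $x$.} A constant depends on neither the seed nor the order of the data.

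\subsubsection{Sharpness of the bound}

Kim and Barber showed that a Binomial test attains~\eqref{eq:main} when $\kappa$ is an integer and either $\delta^*_\eps=0$ or $\delta\leq1-\alpha^{1/\kappa}$. The bound is in fact attained for all parameter values, though by a test tailored to one distribution.

\begin{proposition}\label{prop:sharp}
Let $P_0$ be a point mass. There is a black-box test satisfying~\eqref{eq:valid} for which equality holds in~\eqref{eq:main} at every $(\eps,\delta)$-stable triple $(\A,P_0,n)$. Every value $\delta^*_\eps\in[0,\delta]$ occurs for such a triple.
\end{proposition}

See Appendix~\ref{app:sharp} for the proof. In particular, $\kappa$ cannot be replaced by $\lfloor\kappa\rfloor$ in Theorem~\ref{thm:main}.

\section{Extensions}

To extend their theorem, Kim and Barber redesign~\eqref{eq:old} twice. For constrained models they use a symmetric majorant within the model class, and for other couplings of the seeds they use quantiles over the seed. Our argument needs neither device.

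\subsection{Transparent and constrained models}

In a test for \emph{transparent models}, a query is a pair $(\D_\ell^{(r)},\xi^{(r)})$ and the answer is the entire function $\A[\D_\ell^{(r)};\xi^{(r)}]$. We assume that the queries and the output are random variables. Let $\F$ be a class of measurable functions $\R^d\to\R$.

\begin{theorem}\label{thm:class}
Suppose a test for transparent models satisfies~\eqref{eq:valid} for all algorithms with values in $\F$. Let $\A$ be such an algorithm, with $(\A,P,n)$ being $(\eps,\delta)$-stable. If there are $\nu_1,\nu_2,\ldots\in\F$ with $|\nu_M(x)|\to\infty$ for $P_X$-almost every $x$, then~\eqref{eq:main} holds with $N_\ell/n$ in place of $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:ext}. This result contains Theorems 3 and 4 of \citet{KB23}. Indeed, for any fixed $\mu\in\F$, their condition on the class supplies $\nu_M\in\F$ with $\nu_M(x)>M+\mu(x)$ whenever $\|x\|_2\leq M$. Our hypothesis is strictly weaker. Linear functions without an intercept fail their condition at $x=0$, but satisfy ours whenever some coordinate of $X$ is almost surely nonzero.

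\subsection{Other couplings of the seeds}

Let $\Q$ be a nonempty family of distributions on $[0,1]^2$ with uniform marginals. For $Q\in\Q$, define $\delta^Q_\eps(\A,P)$ as in Definition~\ref{def:stable}, but fit $\muh_n$ and $\muh_{n-1}$ with seeds $(\xi,\xi')\sim Q$ drawn independently of the data. Call $(\A,P,n)$ \emph{$\Q$-stable} if $\delta^Q_\eps(\A,P)\leq\delta$ for some $Q\in\Q$.

\begin{theorem}\label{thm:seeds}
Suppose a black-box test has $\pi\leq\alpha$ at every triple that is not $\Q$-stable. Then at every $\Q$-stable triple, \eqref{eq:main} holds with $\inf_{Q\in\Q}\delta^Q_\eps(\A,P)$ in place of $\delta^*_\eps$.
\end{theorem}

This is also proved in Appendix~\ref{app:ext}. Taking $\Q$ to consist of the independent coupling, or of all couplings, gives the two parts of Theorem 5 of \citet{KB23}.

\section{Discussion}

The proof of Theorem~\ref{thm:main} makes one change to the distribution and one to the algorithm, and neither can be dropped. If validity were required only at one known $P$, a test could simulate infinitely many samples from $P$ and compute $\delta^*_\eps$ exactly. If it were required only at the algorithm $\A\equiv0$, the test $\T\equiv1$ would be valid. Either way the power would be $1$.

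Proposition~\ref{prop:sharp} shows that no better bound can be stated in terms of the same parameters. It leaves open the largest power available at a given nonatomic $P$, outside the regimes where the Binomial test is known to be optimal.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Select one column of the data: the response if $\kappa=N_\ell/n$, and the first feature otherwise. Say it has $k$ entries in the sample $S$ of~\eqref{eq:S} and $N$ entries in $(\D_\ell,\D_u)$. Then $(k,N)$ is $(n,N_\ell)$ or $(n+1,N_\ell+N_u)$, and $\kappa=N/k$. Fix any $p\in(0,1)$ with
\begin{equation}\label{eq:p}
	p^k(1-\delta^*_\eps)<1-\delta .
\end{equation}

\paragraph{Construction.}
Run the test on $\A$ with data from $P$. The coordinates of the labeled and unlabeled points in its queries, listed in order, form a sequence of real random variables. Each has at most countably many atoms, so some $t\in\R$ is an atom of none. Almost surely, $t$ occurs in no queried point.

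Let $P'$ be the law of a draw from $P$ whose entry in the selected column is, by an independent coin toss, kept with probability $p$ and otherwise overwritten by $t$. For $M=1,2,\dots$, define
\[
	\A_M[\D;\xi](x)=
	\begin{cases}
	M & \text{if $|\D|=n$ and $t$ occurs as a coordinate in $(\D,x)$,}\\
	\A[\D;\xi](x) & \text{otherwise.}
	\end{cases}
\]
This is measurable. It is symmetric with the same couplings as $\A$, because the first case involves neither the seed nor the order of $\D$.

\paragraph{The test still declares stability.}
Almost surely, $\A_M$ and $\A$ give the same answer to every query of the run above. By induction on the stage, replacing $\A$ by $\A_M$ then changes no query or answer, so $\pi(\A_M,P)=\pi(\A,P)$. When we pass from $P$ to $P'$, all $N$ entries are kept with probability $p^N$, independently of that run. Hence, for every $M$,
\begin{equation}\label{eq:one}
	\pi(\A_M,P')\geq p^N\,\pi(\A,P).
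\end{equation}

\paragraph{Stability fails.}
Draw $S$ from $P$, and overwrite entries as above to get a sample $S'$ from $P'$. Run $\A_M$ on $S'$ with an independent seed $\xi$, and let $W$ be its prediction from the first $n-1$ points. Since $\A_M=\A$ at that size, $W$ does not depend on $M$.

Suppose the prediction from all $n$ points is within $\eps$ of $W$. If $t$ occurs in $S'$, that prediction is $M$, so $W\geq M-\eps$. If not, then all $k$ entries were kept, and the two predictions are those of $\A$ on $S$. The coins are independent of $(S,\xi)$, so
\begin{equation}\label{eq:two}
	1-\delta^*_\eps(\A_M,P')\leq\PP{W\geq M-\eps}+p^k(1-\delta^*_\eps).
\end{equation}

\paragraph{Conclusion.}
By~\eqref{eq:p}, the right side of~\eqref{eq:two} is less than $1-\delta$ for large $M$. Then $(\A_M,P',n)$ is not $(\eps,\delta)$-stable, so~\eqref{eq:valid} and~\eqref{eq:one} give
\[
	\pi(\A,P)\leq\alpha\,p^{-N}=\alpha\,(p^k)^{-\kappa}.
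\]
Let $p^k$ increase to $(1-\delta)/(1-\delta^*_\eps)$, which lies in $(0,1]$. As also $\pi(\A,P)\leq1$, this proves~\eqref{eq:main}.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $P_0$ be the point mass at $z_0=(x_0,y_0)$, and use the convention $0^0=1$. The test repeats the following forever: draw a fresh uniform seed, fit $\A$ with that seed on $n$ copies and on $n-1$ copies of $z_0$, and evaluate both fits at $x_0$. Let $s$ be the limit superior of the fraction of repetitions in which the two values are within $\eps$. By the strong law of large numbers, $s$ almost surely equals the constant $1-\delta^*_\eps(\A,P_0)$.

If every point of $\D_\ell$ equals $z_0$ and every point of $\D_u$ equals $x_0$, the test outputs $1$ with probability $\{\alpha(s/(1-\delta))^\kappa\}\wedge1$. Otherwise it outputs $0$. This is a black-box test, and it gives equality in~\eqref{eq:main} at $P_0$.

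To check validity, suppose $(\A,P,n)$ is not $(\eps,\delta)$-stable. Write $P_X(\{x_0\})=u$ and $P(\{z_0\})=uv$ with $u,v\in[0,1]$. The sample $S$ equals $(z_0,\dots,z_0,x_0)$ with probability $u^{n+1}v^n$, so
\[
	u^{n+1}v^n s\leq1-\delta^*_\eps(\A,P)<1-\delta .
\]
Since $N_\ell+N_u\geq(n+1)\kappa$ and $N_\ell\geq n\kappa$,
\[
	\pi(\A,P)\leq u^{N_\ell+N_u}v^{N_\ell}\cdot\alpha\left(\frac{s}{1-\delta}\right)^{\kappa}
	\leq\alpha\left(\frac{u^{n+1}v^n s}{1-\delta}\right)^{\kappa}\leq\alpha .
\]

Finally, fix $\gamma\in[0,\delta]$. The algorithm that returns the constant $(1+\eps)|\D|$ if $\xi<\gamma$, and $0$ otherwise, has $\delta^*_\eps=\gamma$.\qed

\section{Proofs of Theorems~\ref{thm:class} and~\ref{thm:seeds}}\label{app:ext}

For Theorem~\ref{thm:class}, select the response column, so that $(k,N)=(n,N_\ell)$. Choose $p$, $t$ and $P'$ as in Appendix~\ref{app:main}. Let $\A_M[\D;\xi]=\nu_M$ if $|\D|=n$ and $t$ occurs in $\D$, and let $\A_M[\D;\xi]=\A[\D;\xi]$ otherwise. This is a measurable symmetric algorithm with values in $\F$. It returns the same function as $\A$ on every dataset in which $t$ does not occur, so~\eqref{eq:one} holds as before. The argument for~\eqref{eq:two} gives
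\[
	1-\delta^*_\eps(\A_M,P')\leq\PP{|\nu_M(X_{n+1})-W|\leq\eps}+p^n(1-\delta^*_\eps),
\]
where $X_{n+1}\sim P_X$ because features are not overwritten. The first term tends to $0$, since $|\nu_M(X_{n+1})|\to\infty$ almost surely and $W$ does not depend on $M$. The last step of Appendix~\ref{app:main} now gives the bound with exponent $N/k=N_\ell/n$.\qed

\medskip

For Theorem~\ref{thm:seeds}, put $\gamma=\inf_{Q\in\Q}\delta^Q_\eps(\A,P)\leq\delta$. Use the construction of Appendix~\ref{app:main} with any $p\in(0,1)$ such that $p^k(1-\gamma)<1-\delta$. Inequality~\eqref{eq:one} is unchanged. For each $Q\in\Q$, the argument for~\eqref{eq:two} gives
\[
	1-\delta^Q_\eps(\A_M,P')\leq\PP{W\geq M-\eps}+p^k(1-\gamma).
\]
The prediction $W$ uses only the uniform seed $\xi'$, so its law does not depend on $Q$. A single large $M$ therefore makes the right side less than $1-\delta$ for all $Q\in\Q$. Then $(\A_M,P',n)$ is not $\Q$-stable, and $\pi(\A,P)\leq\alpha p^{-N}$. Letting $p^k$ increase to $(1-\delta)/(1-\gamma)$ finishes the proof.\qed

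\end{document}
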